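# The Size of One-versus-All Reductions for Multi-Class Forests in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cui, Chen, He and Chen extract optimal actions from a binary additive tree model, and they treat multi-class models by a one-versus-all reduction. We study how large the binary model must be if it is to describe exactly where the desired class wins. Throughout, the number $D$ of numerical features and the number $C$ of classes are fixed, and the number $n$ of leaves grows.

For forests of stumps, the optimal worst-case size is $\Theta(n^d)$, where $d=D-\lfloor (D-1)/(C-1)\rfloor$. For arbitrary trees and $C\ge3$, the exponent lies between $D-\frac{D-1}{2(C-1)}$ and $(D+d)/2$. These values coincide when $C-1$ divides $D-1$. If the binary model must be an unweighted forest, three classes of stumps already force $\Omega(n^D/\log^{2D}n)$ leaves, so tabulating the feature space is nearly optimal.

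All bounds are unconditional. The main tool is an exact characterization of the feature interactions needed to sign-represent intersections of $k$ additive threshold functions over arbitrary finite domains.

**Keywords:** Action extraction, additive tree model, one-versus-all, threshold degree, positive polynomials

## 1. INTRODUCTION

Users of a tree ensemble often want to know the cheapest change to an input that produces a desired prediction. Cui et al. [6] formalized this as optimal action extraction (OAE) for additive tree models (ATMs) and solved it by integer programming. Their goal condition is a single inequality $F(\mathbf x)\ge z$.

For several classes, they propose to label the desired class positive and all others negative [6, Section 4.6]. This is correct when the goal is a given share of the votes, but it does not capture the goal of winning the vote. With nine trees, the first class wins under the counts $(4,3,2)$ and loses under $(4,5,0)$, although its share is the same.

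One could try to repair the reduction by building a different binary model, with new trees and new weights. Such a model always exists: an ensemble with $n$ leaves on $D$ features is constant on the cells of a grid of size $O(n^D)$, and one tree can list them. In the other direction, Sherstov's theorem on intersections of two halfspaces [17], combined with a random restriction, gives a lower bound of $n^{\Omega(D)}$. It does not identify the exponent or show how it depends on the number of classes.

We make the following contributions, all for fixed $D$ and $C$ and for numerical features.

- For stumps, we prove that the exponent is exactly $d=D-\lfloor (D-1)/(C-1)\rfloor$. It is $\lfloor D/2\rfloor+1$ for three classes, and it reaches $D$ precisely when $C>D$.
- For arbitrary trees and $C\ge3$, we locate the exponent within $1/2$. We determine it exactly when $C-1$ divides $D-1$. For three classes and odd $D$, it is $(3D+1)/4$.
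- For $C\ge3$, we show that any polynomial saving over $n^D$ requires outputs with $n^{\Omega(1)}$ bits. Unweighted binary forests therefore achieve no such saving.
- We characterize the interaction patterns that can represent every intersection of $k$ additive thresholds over finite domains.

Section 2 defines the models, and Section 3 states the problem and the size bounds. Section 4 proves the characterization, from which Section 5 derives the bounds. Section 6 reviews related work, and Section 7 concludes.

## 2. MULTI-CLASS ADDITIVE TREE MODELS

### 2.1 General model

Inputs are vectors $\mathbf x\in\mathbb R^D$, and tree nodes test conditions $x_i\ge\tau$. A **stump** is a tree with at most one test. A **binary ATM** is a sum $F$ of trees with real leaf values. The **size** of a model is its total number of leaves.

Put $k=C-1$ and number the classes $0,\dots,k$, with class $0$ desired. In a **multi-class ATM**, each leaf carries a vector in $\mathbb R^C$. Summing over the trees gives scores $F_0,\dots,F_k$. The **margins** are $t_c=F_0-F_c$, and the **target region** is

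$$W=\{\mathbf x: t_c(\mathbf x)>0\text{ for }c=1,\dots,k\}.$$

A function is **additive** if it is a sum of functions of one feature each. Stumps have additive margins.

### 2.2 Voting forests

In a **voting forest**, every leaf casts one vote for one class. Our upper bounds hold for all multi-class ATMs, including boosted trees. Our lower bounds use only voting forests, obtained as follows. Let $\mathbf e_c$ denote a unit vector.

LEMMA 1. *Let $g=g_0+\sum_{j=1}^J\pm f_j\mathbf e_{c_j}$, where $g_0\in\mathbb Z^k$ and each $f_j$ is a tree with values in $\{0,1\}$. Some voting forest has margins $Cg-(1,\dots,1)$. It consists of $k$ relabeled copies of each $f_j$ and $O(J+\|g_0\|+1)$ constant trees.*

PROOF. Fix $f=f_j$ and $c=c_j$. For every class $c'\ne c$, take a copy of $f$ that votes for $c$ where $f=0$ and for $c'$ where $f=1$. When $f$ changes from $0$ to $1$, class $c$ loses $k$ votes and every other class gains one. These copies thus contribute $Cf\mathbf e_c$ plus a bounded constant to the margins. Exchanging the labels reverses the sign. A constant tree contributes $-\mathbf e_c$ or $(1,\dots,1)$, so constant trees can correct the offset. □

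The target region of this forest is the set where every coordinate of $g$ is at least $1$. Class $0$ is never tied.

## 3. THE ONE-VERSUS-ALL PROBLEM

Definition 1. A **one-versus-all model** for a multi-class ATM is a binary ATM $F$ with a threshold $z$ such that $\{\mathbf x:F(\mathbf x)\ge z\}=W$.

Any reduction to binary OAE that uses one model for all inputs needs this equality. Suppose that staying in place is free and every change has positive cost. If $F(\mathbf x)\ge z$ for some $\mathbf x\notin W$, then OAE wrongly recommends no action at $\mathbf x$. If $F(\mathbf x)<z$ for some $\mathbf x\in W$, then OAE misses a solution of cost zero and has no finite approximation ratio.

Fix $D\ge1$ and $C\ge2$, and set

$$a=\lfloor (D-1)/k\rfloor,\qquad d=D-a.$$

Implied constants may depend on $D$, $C$ and $\varepsilon$.

THEOREM 1. *Every $C$-class ATM of stumps of size at most $n$ has a one-versus-all model of size $O(n^d)$. Some voting forest of stumps of size at most $n$ requires size $\Omega(n^d)$.*

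THEOREM 2. *Let $C\ge3$. Every $C$-class ATM of size at most $n$ has a one-versus-all model of size $O(n^{(D+d)/2})$. For every $\varepsilon>0$, some voting forest of size at most $n$ requires size $\Omega(n^{D-(D-1)/(2k)-\varepsilon})$.*

These lower bounds allow the binary model any depth and any real weights. For the third result, say that $F$ has **$b$-bit outputs** if its values are integers of absolute value at most $2^b$.

THEOREM 3. *Let $C\ge3$ and $b\ge1$. For some voting forest of stumps of size at most $n$, every one-versus-all model with $b$-bit outputs has size $\Omega((n/b^2)^D)$. In particular, unweighted forests with leaf values in $\{0,1\}$ require size $\Omega(n^D/\log^{2D}n)$ in the worst case.*

## 4. A POSITIVE POLYNOMIAL APPROACH

We first set size aside and ask which features must interact. Let $V=\{1,\dots,N\}$, and let $\mathcal A$ be a family of nonempty subsets of $V$ that is closed under taking supersets.

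Definition 2. An **$\mathcal A$-sum** is a function $\sum_{A\in\mathcal A}g_A$ of variables $(y_i)_{i\in V}$, where $g_A$ does not depend on the variables in $A$. A member $A$ is **rich** if $A\setminus\{i\}\in\mathcal A$ for every $i\in A$. A **$k$-split** consists of $k$ pairwise disjoint members, at least one of which is rich.

Supersets of rich sets are rich. So is the union of two disjoint members.

For $t\in\mathbb Z^k$, let $\sigma(t)=1$ if all coordinates of $t$ are positive, and $\sigma(t)=-1$ otherwise. Write $B_m=\{-m,\dots,m\}^k$.

THEOREM 4. *Let $k\ge1$.*

*(a) Suppose $\mathcal A$ has a $k$-split. For any additive functions $t_1,\dots,t_k$ on a finite product domain, some $\mathcal A$-sum is positive where all $t_c>0$ and negative elsewhere.*

*(b) Suppose $\mathcal A$ has no $k$-split. For some $M$, no $\mathcal A$-sum $G$ satisfies $\sigma(\sum_i y_i)\,G(y)>0$ for all $y\in B_M^V$.*

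PROOF OF (a). Let $A_1,\dots,A_k$ be a split with $A_1$ rich. Subtract a small constant from each $t_c$ so that it never vanishes, and write $t_c=\sum_i t_{ic}(y_i)$. Define

$$E=\exp\Big(\lambda\sum_{c\ge2}\sum_{i\in A_c}t_{ic}\Big),\qquad G=E\cdot\Big(t_1-\sum_{c\ge2}e^{-\lambda t_c}\Big).$$

For large $\lambda$, the function $G$ has the required signs. The term $Et_{i1}$ does not depend on $A_1\setminus\{i\}$. The term $Ee^{-\lambda t_c}$ does not depend on $A_c$, because those variables cancel. Hence $G$ is an $\mathcal A$-sum. □

The proof of (b) has four parts. We encode dual solutions as polynomials, construct them at finite points, construct them at infinity, and combine these local solutions.

### 4.1 Certificates

Identify a finitely supported function $\psi:(\mathbb Z^k)^V\to\mathbb R$ with the Laurent polynomial $\sum_y\psi(y)X^y$, where $X^y=\prod_{i,c}X_{ic}^{y_{ic}}$. The **degree** of $X^y$ is the vector $\sum_i y_i\in\mathbb Z^k$. Let $\psi_t$ be the part of $\psi$ of degree $t$. The **degree set** of $\psi$ is $\{t:\psi_t\ne0\}$.

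Say that $\psi$ **kills** $A$ if it becomes zero on substituting $X_{ic}=1$ for all $i\in A$ and all $c$. Equivalently, $\psi$ is orthogonal to every function that does not depend on $A$. The polynomials that kill every member of $\mathcal A$ form an ideal $I$.

An **$m$-certificate** is a polynomial $\psi\in I$ with degree set $B_m$ such that each $\sigma(t)\psi_t$ has nonnegative coefficients. A certificate proves (b). Indeed, choose $M$ so that $B_M^V$ contains its support. An $\mathcal A$-sum with the stated signs would make $\sum_y\psi(y)G(y)$ both zero and positive. It therefore suffices to prove the following.

PROPOSITION 1. *If $\mathcal A$ has no $k$-split, then $m$-certificates exist for all sufficiently large $m$.*

We use one external result. For a real vector $v$, the **weight** of $X^y$ is $\langle v,y\rangle$. Let $\mathrm{in}_v(f)$ be the sum of the terms of $f$ of largest weight. Call a polynomial **positive** if it is nonzero and has nonnegative coefficients.

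THEOREM 5 (Einsiedler, Mouat and Tuncel [7]). *Let $R$ be the ring of real Laurent polynomials in $q$ variables, and let $\mathcal M$ be a submodule of $R^p$. Suppose that:*

1. *for every $\xi\in(0,\infty)^q$, some $f\in\mathcal M$ has $f_j(\xi)>0$ for all $j$;*
2. *for every nonzero $v\in\mathbb R^q$, some $f\in\mathcal M$ has $\mathrm{in}_v(f_j)$ positive for all $j$.*

*Then some element of $\mathcal M$ has all its components positive.*

We apply this to the ring $R$ of polynomials of degree zero, which is the Laurent ring in the ratios $X_{ic}/X_{1c}$ for $i\ne1$. Accordingly, a **point** is a vector $\xi\in((0,\infty)^k)^V$ with $\xi_1=(1,\dots,1)$. A **direction** is a nonzero $v\in(\mathbb R^k)^V$ with $v_1=0$.

Definition 3. Let $\psi\in I$ have a degree set $S$ that contains a translate of $\{1,\dots,N\}^k$. It is **good at $\xi$** if $\sigma(t)\psi_t(\xi)>0$ for all $t\in S$. It is **good at $v$** if $\sigma(t)\,\mathrm{in}_v(\psi_t)$ is positive for all $t\in S$.

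LEMMA 2. *(i) Let $Q$ be a translate of $\{1,\dots,N\}^k$. Every polynomial is congruent modulo $I$ to one whose degrees lie in $Q$.*

*(ii) If $\psi$ is good at a point or direction and its degrees lie in $B_m$, then some polynomial with degree set exactly $B_m$ is good there.*

PROOF. The polynomial $\prod_{i\in V}(1-X_{ic})$ lies in $I$. Its parts of lowest and highest degree are monomials up to sign. Modulo $I$, we can therefore replace any monomial by terms whose $c$-th degree is larger by between $1$ and $N$, or by terms whose $c$-th degree is smaller by between $1$ and $N$. The other degrees do not change. Such steps cannot jump over $N$ consecutive values, so repeating them proves (i).

For (ii), take such a translate $Q$ inside the degree set $S$. For $t\in B_m\setminus S$, choose $\rho^{(t)}\equiv X_1^t\pmod I$ with degrees in $Q$, and consider

$$\psi+\mu\sum_{t\in B_m\setminus S}\sigma(t)\big(X_1^t-\rho^{(t)}\big).$$

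At a point, let $\mu$ be a small positive number. At a direction, let $\mu$ be a monomial of degree zero and sufficiently negative weight. The old parts keep their signs or initial forms, and each new part is $\sigma(t)\mu X_1^t$. □

### 4.2 Finite points

The next lemma extends an argument of Minsky and Papert [12] from polynomials to exponential polynomials. Write $\theta^t=\prod_c\theta_c^{t_c}$.

LEMMA 3. *Let $f(t)=\sum_{j=1}^s p_j(t)\theta_j^t$, with distinct $\theta_j\in(0,\infty)^k$ and nonzero polynomials $p_j$. Assume $1\le s\le k$, and that all $p_j$ are constant if $s=k$. Then $\sigma(t)f(t)<0$ for some $t\in\mathbb Z^k$.*

PROOF. Suppose $\sigma f\ge0$ everywhere. We use induction on $s$.

If $s\ge2$, choose a coordinate $c$ in which the $\theta_j$ are not all equal. Let $\alpha=\max_j\theta_{jc}$, and let $e$ be the highest power of $t_c$ in those $p_j$ with $\theta_{jc}=\alpha$. Divide $f$ by $t_c^e\alpha^{t_c}$ and let $t_c\to+\infty$. The limit has the same form in $k-1$ variables, with between $1$ and $s-1$ terms. It satisfies both the hypotheses and the sign condition, contrary to induction.

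If $s=1$, then $\sigma p_1\ge0$. This is impossible for a nonzero constant, so $k\ge2$. Write $p_1=t_1^e\,q(t_2,\dots,t_k)+\cdots$, with $q\ne0$ the leading coefficient in $t_1$. Letting $t_1\to+\infty$ gives $\sigma q\ge0$ on $\mathbb Z^{k-1}$. Letting $t_1\to-\infty$ gives $(-1)^eq\le0$. Thus $q$ vanishes at all integer points of the positive orthant or of the negative orthant, which forces $q=0$. □

LEMMA 4. *Let $\xi$ be a point. Suppose that $\mathcal A$ has no $k$-split, or that $k\ge2$ and all $\xi_i$ are equal. Then some polynomial is good at $\xi$.*

PROOF. Partition $V$ into groups $V_j$ according to the value of $\xi_i$. Let $\theta_j$ be the coordinatewise inverse of the value on $V_j$. Choose $S_j\subseteq V_j$ as follows.

- If $V_j\notin\mathcal A$, take $S_j=\emptyset$.
- If $V_j$ is a member but is not rich, take $S_j=\{i\}$ with $V_j\setminus\{i\}\notin\mathcal A$.
- If $V_j$ is rich, take $S_j=V_j$.

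Every member contained in $V_j$ meets $S_j$. Under either hypothesis, at most $k$ groups are members, and if exactly $k$ are, then none is rich.

Consider the surjective ring homomorphism

$$\psi\mapsto\sum_t\psi_t(\xi)w^t\in\mathbb R[w_1^{\pm1},\dots,w_k^{\pm1}],$$

and let $J$ be the image of $I$. Let $\kappa$ be the product of $1-X_{ic}/X_{i'c}$ over all triples with $\xi_{ic}\ne\xi_{i'c}$. It kills every set that meets two groups, and its image is a nonzero constant. Hence, for every choice of coordinates $c(i)$,

$$\kappa\prod_j\prod_{i\in S_j}(1-X_{i,c(i)})\in I.$$

It follows that $J$ contains $\prod_j\mathfrak m_j^{|S_j|}=\bigcap_j\mathfrak m_j^{|S_j|}$, where $\mathfrak m_j$ is the maximal ideal of $\theta_j$. This intersection consists of the polynomials $\sum_t\zeta(t)w^t$ that vanish to order $|S_j|$ at each $\theta_j$. Equivalently, $\zeta$ is orthogonal to the finite-dimensional space

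$$\mathcal E=\Big\{\sum_jp_j(t)\theta_j^t:\ \deg p_j<|S_j|\Big\}.$$

By Lemma 3, no nonzero $f\in\mathcal E$ has $\sigma f\ge0$ on $\mathbb Z^k$. By compactness of the unit sphere of $\mathcal E$, the same holds on some $B_m$ with $m\ge N$. A subspace with no nonzero nonnegative vector is orthogonal to a strictly positive vector (Stiemke's lemma). So some $\zeta\perp\mathcal E$ is supported on $B_m$ and has $\sigma\zeta>0$ there.

Choose $\psi\in I$ with image $\zeta$. For $t\notin B_m$ we have $\psi_t=X_1^t\varphi$ with $\varphi\in R$ and $\varphi(\xi)=0$. Use Lemma 2(i) to replace this factor $X_1^t$ by a congruent polynomial with degrees in $B_m$. These replacements preserve the image and membership in $I$. The result is good at $\xi$. □

### 4.3 Directions at infinity

A direction separates the variables into two groups. We spend at most one of the $k$ coordinates to join certificates for these groups.

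LEMMA 5. *Suppose that $\mathcal A$ has no $k$-split and that Proposition 1 holds for all smaller ground sets. Then for every direction $v$, some polynomial is good at $v$.*

PROOF. Choose $c$ such that the $v_{ic}$ are not all equal. Adding a common constant to them does not change the initial form of any $\psi_t$. We may therefore assume that $V=V_-\cup V_+$ with both parts nonempty, where $v_{ic}<0$ on $V_-$ and $v_{ic}>0$ on $V_+$. The polynomial

$$\kappa=\prod_{i\in V_-,\,j\in V_+}(1-X_{ic}/X_{jc})$$

has degree zero, has $\mathrm{in}_v(\kappa)=1$, and kills every set that meets both parts.

*Case 1: one part contains no member of $\mathcal A$.* The members contained in the other part have no $k$-split. Take an $m$-certificate $\psi$ for that part with $m\ge N$. Then $\kappa\psi$ lies in $I$ and is good at $v$.

*Case 2: both parts contain members.* Then $V$ is rich, so $k\ge2$. Neither part contains a $(k-1)$-split, since a member in the other part would extend it to a $k$-split. Take $m$-certificates $\psi^-$ and $\psi^+$ for the two parts, in the $k-1$ coordinates other than $c$, with a common $m\ge N$.

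Multiply $\prod_{i\in V_-}(1-X_{ic})$ by the terms of total degree less than $p$ in its reciprocal power series. The product kills every nonempty subset of $V_-$. It has the form $1+E_p^-$, where $E_p^-$ is a polynomial in the $X_{ic}$, $i\in V_-$, with total degrees between $p$ and $p+N-1$. Define $1+E_p^+$ in the same way from the variables $X_{jc}^{-1}$, $j\in V_+$. The weights of all terms of $E_p^\pm$ tend to $-\infty$ as $p\to\infty$.

Fix $i\in V_-$ and $j\in V_+$. For each integer $s$, choose a monomial $u_s=X_{ic}^{q}X_{jc}^{s-q}$ whose weight has absolute value at most $v_{jc}-v_{ic}$. For $\ell\ge N$, put

$$\varphi=\psi^+\sum_{s=1}^{N}u_s\big(1+E^-_{\ell+1-s}\big)+\psi^-\sum_{s=\ell+1}^{\ell+N}u_s\big(1+E^+_{s-N}\big).$$

Both summands kill every member contained in $V_-$ or in $V_+$. Hence $\kappa\varphi\in I$.

Let $S$ be the set of degrees whose $c$-th coordinate lies in $[1,N]\cup[\ell+1,\ell+N]$ and whose other coordinates lie in $[-m,m]$. The main terms $\psi^\pm u_s$ give a nonzero part at every $t\in S$. Its coefficients have sign $\sigma(t)$, because $t_c\ge1$. Their weights are bounded independently of $\ell$.

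The terms involving $E^-$ have $c$-th degree in $[\ell+1,\ell+N]$, and those involving $E^+$ have $c$-th degree in $[1,N]$. Their degrees thus lie in $S$, and their weights tend to $-\infty$ with $\ell$. For large $\ell$ they affect no initial form, so $\kappa\varphi$ is good at $v$. □

### 4.4 Overall proof

PROOF OF PROPOSITION 1. We use induction on $N$, for all $k$ at once. For $N=1$ each $\psi_t$ is a multiple of a single monomial, so Lemmas 4 and 2(ii) suffice. Let $N\ge2$.

Suppose $\psi$ is good at a unit direction $v$. In each $\psi_t$, every term of the wrong sign has strictly smaller weight than some term of the right sign. A uniform gap persists for all $v'$ near $v$. Hence $\psi$ is good at these $v'$, and also at the points $\exp(\rho v')$ for all $\rho$ beyond a common bound.

By Lemma 5 and compactness of the sphere, finitely many polynomials cover all directions and all points outside a compact set. Goodness at a point is an open condition, so by Lemma 4 finitely many more cover that compact set.

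Let $m$ be large enough that $B_m$ contains the degrees of all these polynomials. Consider the $R$-module

$$\mathcal M=\Big\{\big(\sigma(t)\psi_t/X_1^t\big)_{t\in B_m}:\ \psi\in I\text{ has all its degrees in }B_m\Big\}.$$

By Lemma 2(ii), it satisfies both hypotheses of Theorem 5. An element with positive components is an $m$-certificate. This proves Proposition 1 and Theorem 4(b). □

## 5. FROM INTERACTIONS TO SIZE

### 5.1 Upper bounds

**Stumps.** Suppose the margins are additive and each feature is divided into at most $q$ intervals. If $a\ge1$, the sets of size at least $a$ have a $k$-split, because $ka+1\le D$. Theorem 4(a) then represents $W$ by a sum of $O(1)$ functions of at most $d$ features each. For $a=0$ this is trivial. Each function is a tree with at most $q^d$ leaves. Taking $q=n+1$ gives the upper bound of Theorem 1.

**Arbitrary trees.** We use the partition of Overmars and Yap [14], which we recall. Each leaf is a box with at most two endpoints per feature. For each feature, sort these endpoints with multiplicity and mark every $\lceil\sqrt n\rceil$-th one.

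Cut space along features $1,\dots,D$ in turn. Cut a current cell along feature $i$ at all marks. Also cut it at the $i$-th endpoints of every leaf that has an endpoint strictly inside one of the cell's first $i-1$ intervals. There are $O(\sqrt n)$ such leaves, so we finish with $O(n^{D/2})$ cells.

Within a final cell, each leaf indicator depends on at most one feature. The margins are therefore additive there, with $q=O(\sqrt n)$. The previous paragraph represents $W$ on the cell by $O(n^{d/2})$ weighted boxes inside it. Each box is a tree with at most $2D+1$ leaves. Summing over the cells gives the upper bound of Theorem 2.

### 5.2 Hard forests

We write every feature with $L$ digits. A **profile** is a vector $\lambda\in\{0,\dots,L\}^D$, and $|\lambda|$ is the sum of its entries. It **reads** the first $\lambda_i$ digits of feature $i$. Let $V$ be a set of nonzero profiles that contains every $L\mathbf e_i$. Fix $M$, and identify $B_M$ with the group $(\mathbb Z/(2M+1))^k$.

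A digit consists of a **block number** in $\{0,\dots,r-1\}$ followed by a **symbol**. The symbol holds one **share** in $B_M$ for each $e\in V$ that reads the digit. The possible digit strings of a feature, in lexicographic order, are identified with consecutive integers. This defines a finite grid of inputs.

For $e\in V$, let $y_e\in B_M$ be the group sum of its shares. The **hard forest** is obtained from Lemma 1 with $g=\sum_{e\in V}y_e$, where this last sum is taken in $\mathbb Z^k$.

For an integer $1\le p\le DL$, let $\mathcal A_p$ consist of the supersets in $V$ of the sets

$$A(\lambda)=\{e\in V:\ e_i>\lambda_i\text{ for some }i\},\qquad |\lambda|<p.$$

These sets are nonempty.

LEMMA 6. *Suppose the hard forest has a one-versus-all model $(F,z)$ of size less than $r^p/(2L+2)^D$, with $z$ chosen outside the range of $F$. Then some $\mathcal A_p$-sum $G$ on $B_M^V$ satisfies $\sigma(\sum_e y_e)\,G(y)>0$ everywhere. Each value of $G$ is an average of values of $F-z$ of one sign.*

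PROOF. Fix all block numbers independently and uniformly at random. Consider a test $x_i\ge\tau$. Unless it is constant on the grid, we may take $\tau$ to be a grid value. Let $j$ be the length of the longest prefix on which the block numbers of $\tau$ agree with the chosen ones. The restricted test depends only on the first $j$ symbols, and $\Pr[j\ge h]=r^{-h}$ for $0\le h\le L$.

A leaf is described by at most two tests per feature. Let $\lambda_i$ be the largest $j$ among its tests on feature $i$, or $0$ if there is none. For a fixed profile $h$, we have $\Pr[\lambda\ge h]\le2^Dr^{-|h|}$. Hence $\Pr[|\lambda|\ge p]\le(2L+2)^Dr^{-p}$. By a union bound, some restriction gives $|\lambda|<p$ for every leaf.

Under this restriction, let $G(y)$ be the average of $F-z$ over all symbols that produce $y$. It has the required sign. Given $y$, shares belonging to different elements of $V$ are independent, and any proper subset of the shares of $y_e$ is uniform. If $e\in A(\lambda)$, a leaf with profile $\lambda$ misses a share of $y_e$, so its average does not depend on $y_e$. Thus $G$ is an $\mathcal A_p$-sum. □

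### 5.3 Stumps

Take $L=1$ and $V=\{\mathbf e_1,\dots,\mathbf e_D\}$. Each $y_e$ is a periodic step function of one feature, with total variation $O(rM^k)$. By Lemma 1, the hard forest consists of $O(rM^k)$ stumps.

The family $\mathcal A_d$ consists of the sets of size at least $a+1$. A $k$-split would need $k(a+1)+1>D$ elements, so none exists. Fix $M$ as in Theorem 4(b). By Lemma 6, every one-versus-all model has size $\Omega(r^d)$. Taking $r=\Theta(n)$ completes the proof of Theorem 1. □

### 5.4 Arbitrary trees

Let $k\ge2$ and $V=\{e:1\le|e|\le L+1\}$. For fixed $L$ and $M$, each coordinate of $y_e$ is a constant plus a sum of $O(1)$ trees with values in $\{0,1\}$ and $O(r^{L+1})$ leaves. The hard forest therefore has size $O(r^{L+1})$. Put

$$\beta=\frac{(D-1)L}{2k},\qquad p=\lceil DL-\beta\rceil.$$

We claim that $\mathcal A_p$ has no $k$-split. For $A\subseteq V$, let $U(A)$ be the set of digits all of whose readers in $V$ lie in $A$. If $A\supseteq A(\lambda)$, then $U(A)$ contains every digit not read by $\lambda$. Hence $|U(A)|>\beta$ for all $A\in\mathcal A_p$.

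Suppose $A_1,\dots,A_k$ is a split with $A_1$ rich. Let $U(A_j)$ meet $n_j$ features, and let its earliest digit position be $L+1-h_j$. It has at most $h_j$ digits in each feature, so $n_jh_j>\beta$.

Digits from different sets $U(A_j)$ have no common reader. They therefore belong to different features, and their positions sum to at least $L+2$. This gives

$$\sum_jn_j\le D,\qquad h_j+h_{j'}\le L\quad(j\ne j').$$

In particular, $\sum_jh_j\le kL/2$.

Now choose a feature $i$ that meets $U(A_1)$. By richness, $A_1\setminus\{L\mathbf e_i\}$ is a member. So more than $\beta$ digits of $U(A_1)$ lie outside feature $i$, and $(n_1-1)h_1>\beta$. By the Cauchy–Schwarz inequality,

$$D-1\ \ge\ (n_1-1)+\sum_{j\ge2}n_j\ >\ \beta\sum_j\frac1{h_j}\ \ge\ \beta\,\frac{2k}{L}=D-1.$$

This contradiction proves the claim.

With $M$ from Theorem 4(b), Lemma 6 gives size $\Omega(r^{DL-\beta})$. Taking $r=\Theta(n^{1/(L+1)})$ yields the exponent

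$$\frac{L}{L+1}\Big(D-\frac{D-1}{2k}\Big).$$

A large constant $L$ completes the proof of Theorem 2. □

### 5.5 Bounded precision

Use the stump forest of Section 5.3 with $k=2$, giving any further classes no votes. Its size is $O(rM^2)$. Suppose a one-versus-all model with $b$-bit outputs has size less than $(r/4)^D$. We may take $z$ to be a half-integer. Lemma 6 with $p=D$ gives an $\mathcal A_D$-sum $G$ with

$$\tfrac12\le\sigma\Big(\sum_i y_i\Big)G(y)\le2^{b+1}\qquad\text{on }B_M^D.$$

Here $\mathcal A_D$ consists of all nonempty sets.

By the second case of Lemma 4, some $\psi\in I$ is good at the all-ones point. It does not depend on $M$ or $b$. Let its support have radius $\rho$ in the maximum norm. For $M\ge3\rho$, define

$$\Psi(y)=\sum_{u:\ \sum_i u_i=0,\ \|u\|\le M-\rho}e^{-\eta\|u\|}\,\psi(y-u).$$

Then $\Psi\in I$ is supported in $B_M^D$, so $\sum_y\Psi(y)G(y)=0$.

Let $\|y\|\le M-2\rho$ and $t=\sum_i y_i$. Then $e^{\eta\|y\|}\Psi(y)$ is the sum of all coefficients of $\psi_t$, each multiplied by a factor in $[e^{-\eta\rho},e^{\eta\rho}]$. For a small constant $\eta>0$, this has sign $\sigma(t)$ whenever $\psi_t\ne0$. All these points therefore contribute nonnegatively to $\sum_y\Psi(y)G(y)$. Any fixed point in the support of $\psi$ contributes at least a positive constant.

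The remaining points contribute $O(M^{2D}e^{-\eta M}2^b)$ in absolute value. For $M=\lceil Kb\rceil$ with a large constant $K$, the total is positive, a contradiction. Taking $r=\Theta(n/b^2)$ proves the first claim of Theorem 3, which is trivial when $n=O(b^2)$.

Finally, an unweighted forest of size at most $n^D$ has an integer vote count of at most $n^D$. The second claim follows with $b=\lceil D\log_2n\rceil$. □

### 5.6 Discussions

**Scope.** The lower bounds concern reductions to one binary model. An integer program can instead keep all $C-1$ margin constraints, as in [15], with no growth in the trees. Our results quantify what is lost by insisting on a single constraint.

**Constants.** The value $M$ in Theorem 4(b) comes from compactness, and we give no explicit bound on it. The size bounds are asymptotic in $n$ and make no claim when $D$ or $C$ grows with $n$.

**Secret sharing.** Let $\mathcal A$ consist of all nonempty subsets of $D$ parties. After normalization, the positive and negative parts of a certificate are distributions that no $D-1$ parties can distinguish, in the sense of [2]. By Theorem 4, a perfect $D$-out-of-$D$ sharing of one bit, with finite share sets and reconstruction by a conjunction of $k$ additive thresholds, exists exactly when $k\ge D$.

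## 6. RELATED WORK

Integer programming for action extraction and evasion was developed in [6, 9, 15], and Khouna et al. [10] compare current solution methods. Chen et al. [5] use the $O(n^D)$ bound for verification in fixed dimension. Vidal and Schiffer [18] compute smallest single trees equivalent to an ensemble. Our lower bounds apply to the larger class of weighted sums of trees.

Minsky and Papert [12] showed that intersections of two majorities have unbounded threshold degree. Beigel, Reingold and Spielman [1] gave upper bounds by rational approximation. For voting forests, their method yields one-versus-all models whose exponent grows with the logarithm of the number of trees. O'Donnell and Servedio [13] proved lower bounds through dual solutions, and Sherstov [16] obtained the tight bound for two majorities. Related results for sign-rank appear in [4, 3].

The closest result is Sherstov's theorem [17] that two halfspaces on $D$ bits can have an intersection of threshold degree $\Omega(D)$. It holds for binary features, whereas our lower bounds use larger finite domains. On such domains, Theorem 4 gives the exact number of interacting features for every $D$ and every number of thresholds. It also shows that no example with two thresholds needs more than $\lfloor D/2\rfloor+1$ interacting features. We know of no earlier determination of these values.

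Several tools are borrowed. Sums of exponentials of linear forms are studied as sign representations by Hansen and Podolskii [8]. Passing from degree to size by random restriction follows Krause and Pudlák [11]. The space partition is from [14], and the local-to-global principle is from [7]. The new ingredients are the $k$-split criterion, the inductive construction of local certificates, and the digit construction of Section 5.4.

## 7. CONCLUSIONS

In fixed dimension, an exact one-versus-all reduction for stumps has size exponent $D-\lfloor(D-1)/(C-1)\rfloor$. For arbitrary trees and $C\ge3$, the exponent is $D-\frac{D-1}{2(C-1)}$ whenever $C-1$ divides $D-1$. With three or more classes, an unweighted binary forest cannot improve on the full table by more than a polylogarithmic factor in the worst case.

Two questions remain open: the exact exponent for arbitrary trees in the other residue classes, and the smallest domain size for which Theorem 4(b) holds.
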